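# How many measurements per curve identify the structure of a functional additive model?

Claude

*Autonomous unpublished manuscript*

**Summary.** Component selection in functional additive models is often applied to curves that are measured only a few times. We determine when the set of active components is identified from $m\ge 2$ randomly placed measurements per curve. The law of the curves is unknown, the leading principal component scores have a joint density, and the errors are independent and Gaussian. For a non-constant analytic regression function of bounded scores, with at least one inactive candidate, the active set is identified under every such law if and only if $m\ge 2d$, where $d$ is the algebraic degree of the level sets. With two or more active components, $d$ is finite exactly when the components are all algebraic, all logarithms of algebraic functions to a common base, or all elliptic logarithms of algebraic functions for a common lattice. Otherwise, for every $m$, there are smooth curves whose data are reproduced exactly by a model that uses only one of the inactive scores.

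*Keywords*: Additive models; Algebraic addition theorem; Component selection; Identifiability; Principal components; Sparse functional data.

## 1. Introduction

The functional additive model of Müller and Yao (2008) relates a scalar response $Y$ to a random curve $X$ through its functional principal component (FPC) scores,

$$E(Y\mid X)=F(\boldsymbol\xi)=f_1(\xi_1)+\dots+f_s(\xi_s). \tag{1}$$

Zhu, Yao and Zhang (2014) proposed to take $s$ large and let a penalty decide which components are active. They proved the rate $n^{-2/5}$ from $n$ curves without assuming Gaussian or independent scores. Their conditions require at least of order $n^{5/4}$ measurements on each curve. They also reported successful selection in a Gaussian simulation with only five to ten measurements per curve. This raises the question of how far a theory of the same generality can be carried into sparse designs.

Later work on additive regression with estimated scores mainly treats score errors that vanish asymptotically (Han et al., 2018; Wong et al., 2019; Jeon and Van Bever, 2022). For sparse curves, the usual substitute for a score is its conditional expectation or distribution under a Gaussian law (Yao et al., 2005; Gajardo et al., 2021). The linear model needs no such assumption: Yan and Yao (2026) obtain its minimax rates down to a bounded number of measurements. Two replicates likewise suffice in nonparametric errors-in-variables regression when the error is independent of the covariate (Schennach, 2004; Delaigle et al., 2008). That theory does not apply here, because the error made by sampling a curve depends on the curve. We know of no earlier necessary and sufficient condition for identifying the structure of (1) from sparse data.

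We give such a condition for analytic components, bounded scores and Gaussian errors. The number of measurements needed is twice the degree of the level sets of $F$. One strictly monotone component therefore needs two measurements, whatever its shape. With two or more components, a finite number suffices only when they obey a common addition law. The regression function simulated by Zhu et al. (2014) obeys none. Thus no method can extend consistent selection to a fixed number of measurements without further assumptions.

Several ingredients are classical. Replicates have long been used to recover moments in polynomial regression (Hausman et al., 1991; Yao and Müller, 2010). Moments of order $2d$ detect a support of degree $d$ (Lindsay, 1989; Pauwels et al., 2021), and related counts govern mixtures observed in groups (Teicher, 1963; Vandermeulen and Scott, 2019). Our classification rests on the addition theorem of Weierstrass, and resembles the appearance of algebraic groups in Elekes and Szabó (2012). Our contribution is the exact threshold for model (1), the classification of the cases in which it is finite, and the construction of smooth curves that realize the counterexamples with exact FPC scores.

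Section 2 gives the setting and the results. Section 3 contains examples and Section 4 discusses limitations. The construction of the curves is in Appendix A, and the proofs of the theorems are in Appendix B.

## 2. Structure identification in functional additive regression

### 2.1. Setting

Fix $s\ge2$ and $m\ge2$. Let $\mu$ and $(\lambda_k,\phi_k)$ denote the mean and covariance eigenpairs of $X$, with signs fixed by convention, and let $\xi_k=\int (X-\mu)\phi_k$. A *model* is a specification satisfying the following conditions.

(a.1) $X$ is continuous on $[0,1]$, all moments of $\sup_t|X(t)|$ are finite, and $\lambda_1>\dots>\lambda_s>\lambda_{s+1}$. The vector $\boldsymbol\xi=(\xi_1,\dots,\xi_s)$ has a Lebesgue density.

(a.2) $Y=V+\epsilon$, where $V=F(\boldsymbol\xi)$ is as in (1) and each $f_k$ is bounded and continuously differentiable.

(a.3) One observes $Y$ and $(t_j,X(t_j)+e_j)$ for $j=1,\dots,m$. The $t_j$ have a common positive density on $[0,1]$, $e_j\sim N(0,\nu^2)$ and $\epsilon\sim N(0,\sigma^2)$. The variances are unknown, and $X$, $\epsilon$ and all $t_j,e_j$ are mutually independent.

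Two models are *equivalent* if their observations have the same law. Quantities in the second model carry a tilde. The *active set* is

$$\mathcal I=\{k: P(f_k'(\xi_k)\ne0)>0\}.$$

The gradient of a $C^1$ function vanishes almost everywhere on its zero set. Hence $\mathcal I$ is determined by the joint law of $(X,Y)$, and any ambiguity below is caused by sparse sampling.

The regression functions whose structure we wish to identify satisfy one further condition. Competing models need not satisfy it.

(a.4) $U=U_1\times\dots\times U_s$ is a bounded open box containing the origin. Each $f_k$ is real analytic near the closure of $U_k$, and $F$ is not constant on $U$.

A *model for $F$* has $\boldsymbol\xi\in U$ almost surely and regression function $F$ on $U$. Its active set is the set $\mathcal I(F)$ of non-constant components.

For $y\in F(U)$ let $S_y=\{u\in U:F(u)=y\}$. Let $\deg S_y$ be the least degree of a non-zero polynomial vanishing on $S_y$, with $\deg S_y=\infty$ if there is none. Define

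$$d(F)=\operatorname*{ess\,sup}_{y\in F(U)}\ \deg S_y . \tag{2}$$

Our counterexamples start from any *reference process* of the following kind.

(b.1) $X^0=\mu+\sum_{k\le s}\xi_k\phi_k+X^\perp$, where $\mu\in C^2$, the $\phi_k$ are orthonormal trigonometric polynomials of period one, and $\xi_1,\dots,\xi_s,X^\perp$ are independent. Each $\xi_k$ lies in $U_k$ and has a continuous positive density there, with mean zero and variance $\lambda_k$, where $\lambda_1>\dots>\lambda_s$. The remainder $X^\perp$ is centred, bounded in $C^2$ and orthogonal to $\phi_1,\dots,\phi_s$, and its largest eigenvalue is below $\lambda_s$. It may be zero.

### 2.2. Theoretical properties

**Theorem 1.** Let $F$ satisfy (a.4).

(i) If $m\ge2d(F)$, every model equivalent to a model for $F$ has active set $\mathcal I(F)$.

(ii) Suppose that $m<2d(F)$ and $k\in\{1,\dots,s\}\setminus\mathcal I(F)$. For every reference process and every $\eta>0$, there are two equivalent models with the following properties. The first is a model for $F$. Its curve has the same mean, leading $s$ eigenpairs and leading $s$ scores as $X^0$, and equals $X^0$ with probability at least $1-\eta$. The second has regression function $F(u)+g(u_k)$, with $g$ smooth and $\|g\|_{C^2}\le\eta$, and has active set $\mathcal I(F)\cup\{k\}$.

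In case (ii), every selection rule errs with probability at least $1/2$ under one of two fixed models, at every sample size.

We next determine when the threshold is finite. A function $a(x)$ is *algebraic* if $Q(x,a(x))\equiv0$ for some non-zero complex polynomial $Q$.

**Theorem 2.** Let $F$ satisfy (a.4), with $|\mathcal I(F)|\ge2$. The following statements are equivalent.

(i) $d(F)<\infty$.

(ii) For a set of $y$ of positive measure, a non-zero polynomial vanishes on some non-empty relatively open subset of $S_y$.

(iii) There is a single function $\theta$, of one of the forms

$$\theta(z)=z,\qquad \theta(z)=e^{\alpha z}\ \ (\alpha\in\mathbb C\setminus\{0\}),\qquad \theta(z)=\wp(z), \tag{3}$$

such that $\theta\circ f_k$ is algebraic on $U_k$ for every $k\in\mathcal I(F)$. Here $\wp$ is the Weierstrass function of a lattice in $\mathbb C$.

When almost all level sets have high degree, the competing model can be entirely different from the true one.

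**Theorem 3.** Let $F$ satisfy (a.4), let $k\notin\mathcal I(F)$ with $k\le s$, and suppose that $2\deg S_y>m$ for almost every $y\in F(U)$. Let $G$ be any additive function of the coordinates other than $u_k$, analytic near the closure of $U$.

For every reference process there is a model for $F$, with the same mean, leading $s$ eigenpairs and leading $s$ scores as $X^0$, that is equivalent to a model with regression function

$$\tilde F(u)=G(u_{-k})+a+b\sin(\omega u_k)$$

for some $a\in\mathbb R$ and $b,\omega>0$. For $G=0$, the second model has active set $\{k\}$ and its score density is positive almost everywhere on $U$.

If $|\mathcal I(F)|\ge2$ and condition (iii) of Theorem 2 fails, the degree hypothesis of Theorem 3 holds for every $m$.

The last result measures the ambiguity under the second-order Sobolev smoothness used by Zhu et al. (2014). Let $\mathcal M$ consist of the models with $\boldsymbol\xi\in U$ almost surely, marginal score densities bounded by $B$, and $f_k$ in the second-order Sobolev space with $\int_{U_k}(f_k'')^2\le1$. Analyticity is not required, and no common bound is placed on the derivatives of the curves.

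**Theorem 4.** For $B$ sufficiently large, there are $c,C>0$ depending only on $U$ and $B$ such that, for all $m\ge2$,

$$cm^{-2}\le \sup\,\big[E\{F(\boldsymbol\xi)-\tilde F(\boldsymbol\xi)\}^2\big]^{1/2}\le Cm^{-2},$$

where the supremum is over equivalent pairs in $\mathcal M$. The lower bound is achieved by two models with the same law of $X$, independent $\xi_1,\dots,\xi_s$, and active sets $\{1\}$ and $\{2\}$.

Thus the rate $n^{-2/5}$ cannot hold uniformly over $\mathcal M$, in this $L^2$ norm, unless $m$ is at least of order $n^{1/5}$.

All our counterexamples remain valid without noise, and for any design that is independent of $(X,Y)$ and has at most $m$ points per curve. In each of them the curves are bounded in $C^2$. Their components can be extended outside $U$ to smooth functions of compact support. They then belong to the function class of Zhu et al. (2014), in which the scores are transformed by the normal distribution function $\Phi$.

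## 3. Examples

### 3.1. Exact numbers of measurements

Table 1 lists some thresholds. In its last four rows $U$ is a small box about the origin, and $\ell(x)=\int_0^x(1-t^4)^{-1/2}dt$.

**Table 1.** The least $m\ge2$ that identifies the active set when an inactive candidate is present.

| $F(u)$ | Least $m$ |
|---|---|
| Non-constant linear function | $2$ |
| $f_1(u_1)$, with $q$ the largest number of preimages of a regular value | $2q$ |
| $a\log(1+u_1)+b\log(1+u_2)$, with $a,b$ coprime positive integers | $2(a+b)$ |
| The same, with $a/b$ irrational | none |
| $\arcsin u_1+\arcsin u_2$ | $4$ |
| $\ell(u_1)+\ell(u_2)$ | $8$ |

For the logarithms, parametrize a level curve by $1+u_1=\tau^b$ and $1+u_2=c\tau^{-a}$. The product $(1+u_1)^i(1+u_2)^j$ becomes a multiple of $\tau^{bi-aj}$. These exponents first repeat at degree $a+b$ in the coprime case, and never repeat in the irrational case.

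The arcsine level curves lie on the ellipses $u_1^2+u_2^2+2u_1u_2\cos y=\sin^2y$. For the last row, Euler's addition formula puts the level $\ell(c)$ on the quartic

$$c^2u_1^2u_2^2+u_1^2+u_2^2+2(1-c^4)^{1/2}u_1u_2=c^2 .$$

For $0<|c|<1$, this is a quadratic in $u_2$ with coprime coefficients and non-square discriminant $4c^2(1-u_1^4)$. It is therefore irreducible, and Lemma 5 below gives $d(F)=4$.

### 3.2. The simulation model of Zhu, Yao and Zhang

For each $\theta$ in (3), $\theta'$ is algebraic over $\mathbb C(\theta)$. Differentiating $\theta\circ f_k$ shows that condition (iii) of Theorem 2 forces every $f_k'$ to be algebraic.

The sparse simulation of Zhu et al. (2014) has Fourier eigenfunctions and active set $\{1,2,4\}$. Its first component is $3\Phi(u_1/\sqrt{\lambda_1})-3/2$, whose derivative is not algebraic. Rescaling time and truncating the scores symmetrically, at any number of standard deviations, gives a reference process. Theorem 3 then applies for every $m$. After the addition of a suitable higher-order term, uncorrelated with the leading scores, the data have exactly the same law as under a model with active set $\{3\}$.

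This does not contradict the reported simulation, whose curves are exactly Gaussian. It shows that any guarantee for that experiment must use information beyond the regression function, the leading eigenpairs and the law of the leading scores.

## 4. Discussion

Under dense sampling, the smoothness of the components governs the difficulty of additive regression. Under sparse sampling with an unknown law of the curves, identification of the structure is governed by algebra. For instance, $\Phi(u_1)$ needs two measurements, whereas no finite number suffices for $\Phi(u_1)+u_2$.

Our results have three limitations. First, Theorem 1(i) concerns identification only. It supplies no estimator or rate, and its proof deconvolves the Gaussian errors. Second, the counterexamples use dependence between the leading and higher-order scores, so they say nothing against methods that assume all scores to be independent. Third, the term added to the curves in Theorems 3 and 4 has small eigenvalues but need not have small total variance. In Theorem 1(ii) its total variance does tend to zero with $\eta$.

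It would be useful to know the best rates when $m\ge2d(F)$, and whether the threshold changes when the law of $\epsilon$ is unspecified.

## Appendix A: The masking construction

We construct curves that have prescribed scores but reveal only polynomials of those scores. A family of laws is called *polynomial of degree $q$* if it is a polynomial of degree at most $q$ in its parameter, with finite signed measures as coefficients. The first lemma combines sampling without replacement, as in Diaconis and Freedman (1980), with the familiar use of sums modulo one to obtain limited independence.

**Lemma 1.** Let $N=3(2m+1)$. For $x\in[-1,1]$ there is a random vector $(A_1,\dots,A_N)\in[-2,4]^N$ with $N^{-1}\sum_iA_i=x$, such that the law of any $q\le m$ coordinates is polynomial of degree $q$ in $x$.

*Proof.* Put $T=(2m+1)(x+2)$. Let $D_1,\dots,D_{2m}$ be independent and uniform on $[0,1)$. Let $D_{2m+1}$ be the fractional part of $T-\sum_{i\le2m}D_i$, and set the remaining $D_i$ to zero. The joint law of any $2m$ of the $D_i$ does not depend on $x$.

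The number $M=T-\sum_iD_i$ is an integer in $[0,N]$. Given the $D_i$, let $(B_i)$ be the indicator of a uniformly chosen subset of $\{1,\dots,N\}$ of size $M$. Then $A_i=3(B_i+D_i)-2$ has average $x$.

Fix $q$ coordinates. Given the $D_i$, a specified pattern of the $B_i$ on these coordinates, with $j$ ones, has probability $(M)_j(N-M)_{q-j}/(N)_q$, in falling factorial notation. Expand this polynomial in $x$ and the $D_i$, and multiply by a bounded function of the chosen $A_i$. Each term is a power of $x$, of order at most $q$, times a function of at most $2q$ of the $D_i$. The expectation of that function does not depend on $x$. □

**Lemma 2.** Let $\phi_1,\dots,\phi_s$ be as in (b.1), and let $\kappa>0$. There are random functions $R_u$, $u\in[-1,1]^s$, uniformly bounded in $C^2$, with the following properties.

(i) $R_u$ is orthogonal to $\phi_1,\dots,\phi_s$, has mean zero, and has covariance operator of norm at most $\kappa$.

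(ii) The joint law of $\sum_ku_k\phi_k+R_u$ at any $m$ points is polynomial of degree $m$ in $u$.

*Proof.* Independently for each $k$, draw $(A_{ik})_{i\le N}$ from Lemma 1 with $x=u_k$. Take smooth functions $\beta_{ik}$ of period one, with pairwise disjoint supports and $\int_0^1\beta_{ik}=1/N$. Then $W_k=\sum_iA_{ik}\beta_{ik}$ has integral $u_k$.

Independently, let $\tau$ be uniform on $[0,1)$, and let $K$ be uniform on a set of $L$ integers that exceed all frequencies of the products $\phi_k\phi_l$. Define

$$R_u(t)=\sum_{k=1}^s\phi_k(t)\{W_k(Kt+\tau)-u_k\}.$$

The frequencies of each bracket are non-zero multiples of $K$, which gives orthogonality. Averaging over $\tau$ gives mean zero.

For $a\in L^2$, let $c_k(j)$ and $w_k(j)$ be the Fourier coefficients of $a\phi_k$ and $W_k$. Averaging first over $\tau$ and then over $K$ gives

$$E\langle R_u,a\rangle^2\le s\sum_k\sum_{j\ne0}E|w_k(j)|^2\,E|c_k(jK)|^2\le\frac sL\sum_kE\|W_k\|_{L^2}^2\|a\phi_k\|_{L^2}^2 .$$

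This is at most $\kappa\|a\|_{L^2}^2$ for large $L$, which proves (i).

Given $(K,\tau)$, the value of $\sum_k\phi_k(t)W_k(Kt+\tau)$ at one point involves at most one $A_{ik}$. So $m$ points involve $q_k$ variables from the $k$th vector, with $\sum_k q_k\le m$. By Lemma 1 and independence, their joint law is polynomial of degree $m$. Averaging over $(K,\tau)$ proves (ii). □

We say that two laws $\Pi,\tilde\Pi$ on $\mathbb R^s\times\mathbb R$ *match* if

$$\int\psi(y)r(u)\,d\Pi(u,y)=\int\psi(y)r(u)\,d\tilde\Pi(u,y) \tag{4}$$

for all bounded measurable $\psi$ and all polynomials $r$ of degree at most $m$.

**Lemma 3.** Take $\mu,\phi_k,\lambda_k,X^\perp$ as in (b.1). Let $\Pi,\tilde\Pi$ be matching laws on $U\times\mathbb R$, and suppose that $u$ has mean zero and covariance $\mathrm{diag}(\lambda_1,\dots,\lambda_s)$ under $\Pi$.

There are pairs $(X,V)$ and $(\tilde X,\tilde V)$ whose curves are bounded in $C^2$, with mean $\mu$ and leading eigenpairs $(\lambda_k,\phi_k)_{k\le s}$, such that $(\boldsymbol\xi,V)\sim\Pi$, $(\tilde{\boldsymbol\xi},\tilde V)\sim\tilde\Pi$, and

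$$(V,X(t_1),\dots,X(t_m))\overset{d}{=}(\tilde V,\tilde X(t_1),\dots,\tilde X(t_m))\quad\text{for all }t_1,\dots,t_m. \tag{5}$$

One can arrange that $X=\mu+\sum_k\xi_k\phi_k+X^\perp$ outside an event whose probability is the total variation distance between $\Pi$ and $\tilde\Pi$. Alternatively, if the two laws have the same $u$-marginal, one can arrange that $X\overset d=\tilde X$.

*Proof.* Choose $h$ with $U\subset[-h,h]^s$, and a measure $\Pi_0$ lying below both $\Pi$ and $\tilde\Pi$. Draw $(\boldsymbol\xi,V)$ from the mixture $\Pi_0+(\Pi-\Pi_0)$, and let $J$ indicate its second part. With $X^\perp$ independent of everything else, put

$$X=\mu+\sum_k\xi_k\phi_k+JhR_{\boldsymbol\xi/h}+X^\perp .$$

Define $\tilde X$ in the same way from $\tilde\Pi$.

The last two terms are orthogonal to the $\phi_k$ and have conditional mean zero given $\boldsymbol\xi$. For small $\kappa$, the covariance of their sum has norm below $\lambda_s$. This verifies the mean, eigenpairs and scores of $X$. The same argument applies to $\tilde X$, because $m\ge2$ and so (4) preserves the first two moments of $u$.

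Let $b$ be bounded and measurable. The part $\Pi_0$ contributes equally to $E\{\psi(V)b(X(t_1),\dots,X(t_m))\}$ in both constructions. By Lemma 2(ii), the remaining contributions are $\int\psi r\,d(\Pi-\Pi_0)$ and $\int\psi r\,d(\tilde\Pi-\Pi_0)$, for a single polynomial $r$ of degree at most $m$. These agree by (4), which proves (5).

The last two assertions follow by taking $\Pi_0=\Pi\wedge\tilde\Pi$ and $\Pi_0=0$, respectively. □

## Appendix B: Technical lemmas and proofs

**Lemma 4.** Equivalent models have the same mean and covariance, and the laws of $(\boldsymbol\xi,V)$ and $(\tilde{\boldsymbol\xi},\tilde V)$ match.

*Proof.* Two measurements determine the mean and covariance almost everywhere, and hence everywhere by continuity. They then determine $\nu^2$. If $\sigma<\tilde\sigma$, dividing characteristic functions shows that $V$ is distributed as $\tilde V$ plus an independent non-degenerate Gaussian variable. This is impossible because $V$ is bounded. By symmetry, $\sigma=\tilde\sigma$.

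A further division of characteristic functions gives (5) for almost all $(t_1,\dots,t_m)$. For $q\le m$, Fubini's theorem gives

$$E\Big\{\psi(V)\prod_{j\le q}\xi_{k_j}\Big\}=\int E\Big[\psi(V)\prod_{j\le q}\{X(t_j)-\mu(t_j)\}\Big]\prod_{j\le q}\phi_{k_j}(t_j)\,dt_j ,$$

and (4) follows. □

Under (a.4), each active $f_k'$ has finitely many zeros in $U_k$, so $F$ has finitely many critical values. We call the other values in $F(U)$ *regular*.

**Lemma 5.** Let $y$ be regular, with $\deg S_y<\infty$. There is a polynomial $p_y$ of degree $\deg S_y$ whose multiples are exactly the polynomials vanishing on $S_y$. If a polynomial and its gradient vanish on $S_y$, it is a multiple of $p_y^2$.

*Proof.* A connected component $C$ of $S_y$ is an analytic hypersurface. By the identity theorem, the polynomials vanishing on $C$ form a prime ideal. This ideal is non-zero, so it contains an irreducible polynomial $p_C$. The common zeros of two coprime polynomials have dimension at most $s-2$, so $p_C$ generates the ideal.

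Up to scalars there are finitely many distinct $p_C$, since they all divide one non-zero polynomial. Let $p_y$ be their product.

If $r=p_Cq$ has zero gradient on $C$, then $q\nabla p_C=0$ there. Some partial derivative of $p_C$ is non-zero and of lower degree, so it is not in the ideal. Hence $p_C$ divides $q$. □

We use the following classical result; see Phragmén (1885), and Baro et al. (2019) for the passage from germs to meromorphic functions.

*Weierstrass's theorem.* Let $a$ be non-constant and holomorphic near $0$. If $a(z)$, $a(w)$ and $a(z+w)$ satisfy a non-trivial polynomial identity, then $a$ is algebraic over $\mathbb C(\theta)$ for some $\theta$ in (3).

Each $\theta$ in (3) itself satisfies an algebraic addition formula, and $\theta(c\pm z)$ is algebraic over $\mathbb C(\theta(z))$ for every constant $c$.

**Proof of Theorem 2.** Write $\mathcal I=\mathcal I(F)$. Clearly (i) implies (ii).

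Assume (iii). By the addition formula, $\theta\circ F$ is algebraic over $\mathbb C(u_k:k\in\mathcal I)$. Thus

$$Q\{u_{\mathcal I},\theta(F(u))\}=0 \tag{6}$$

away from poles, for an irreducible polynomial $Q(u_{\mathcal I},w)$. This polynomial involves $w$. It also involves every $u_k$ with $k\in\mathcal I$, because $\theta\circ F$ varies with each of them. Irreducibility then implies that $Q(\cdot,w)$ is non-zero for every $w$. If $y$ is not a pole of $\theta$, the real and imaginary parts of $Q(\cdot,\theta(y))$ vanish on $S_y$. This proves (i).

Now assume (ii), and relabel so that $1\in\mathcal I$. We prove (iii) in three steps.

*Step 1: an interval of algebraic levels.* Every non-empty open piece of a regular level set contains a point at which $f_k'\ne0$ for all $k\in\mathcal I$. Otherwise a smaller piece would lie in a hyperplane $u_k=c$ with $f_k'(c)=0$. The gradient of $F$ would be normal to that hyperplane and hence zero.

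Near such a point the level set is a graph

$$u_1=f_1^{-1}\Big\{y-\sum_{l\ne1}f_l(u_l)\Big\}. \tag{7}$$

There are finitely many branches of $f_1^{-1}$, and countably many degrees, rational boxes and rational intervals. We can therefore fix a branch, a degree $d$, a closed box $D$ for $u_{-1}$ and an open interval $\mathcal Y$ such that:

- (7) is defined and analytic on $\mathcal Y\times D$;
- $f_k'\ne0$ on $D$ for each active $k\ne1$;
- for uncountably many $y\in\mathcal Y$, the monomials of degree at most $d$ are linearly dependent on the graph.

The Gram determinant of these monomials in $L^2(D)$ is analytic in $y$. It therefore vanishes throughout $\mathcal Y$.

*Step 2: reduction to two coordinates.* Fix $k\in\mathcal I\setminus\{1\}$ and $y\in\mathcal Y$. Freeze all coordinates except $u_1$ and $u_k$. A non-zero polynomial remains non-zero for a dense set of frozen values. By continuity of the corresponding Gram determinant, the monomials in $(u_1,u_k)$ of degree at most $d$ are dependent on the graph for all frozen values. We take these values from the centre $u^0$ of $D$.

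Fix $y_0\in\mathcal Y$ and define, near zero,

$$a(z)=f_1^{-1}\Big\{y_0-\sum_{l\ne1}f_l(u_l^0)+z\Big\},\qquad a_k(z)=f_k^{-1}\{f_k(u_k^0)-z\}.$$

We have shown that $a(z+w)$ and $a_k(z)$ are algebraically dependent functions of $z$, for each small real $w$. They are non-constant, so $a(z+w)$ is algebraic over $\mathbb C(a(z))$. Thus the symmetric analytic function

$$H(x,x')=a\{a^{-1}(x)+a^{-1}(x')\}$$

is algebraic in each variable separately.

*Step 3: the addition formula.* We use the classical argument for separate algebraicity (Bochner and Martin, 1948). As in Step 1, some finite family of functions $x^iH(x,x')^j$ is linearly dependent in $x$ for every $x'$. Choose a minimal such family $h_1,\dots,h_q$. Then $\det\{h_i(x_j,x')\}_{i,j\le q}$ vanishes identically. By minimality, we can fix $x_1,\dots,x_{q-1}$ so that the cofactor of $h_q(x_q,x')$ is not identically zero in $x'$.

Expand the determinant along the column $x_q=x$. Its cofactors are polynomials in the $H(x_j,x')$, $j<q$, and hence are algebraic in $x'$. The expansion is a non-trivial polynomial equation for $H$ with coefficients algebraic over $\mathbb C(x,x')$. So $H$ is algebraic, and Weierstrass's theorem applies to $a$.

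It follows that $a$ and all the $a_k$ are algebraic over $\mathbb C(\theta)$ for one $\theta$ in (3). After undoing the translations and reflections, each $\theta\circ f_k$, $k\in\mathcal I$, is algebraic on a subinterval. The relation extends to $U_k$ by analytic continuation. □

**Proof of Theorem 1(i).** Since $\nabla F\ne0$ almost everywhere on $U$, the variable $V$ has a density. By Lemma 4, $\tilde V$ has the same law. For almost every $y$ under this law, the conditional moments of $\boldsymbol\xi$ and $\tilde{\boldsymbol\xi}$ agree up to order $m$. As $2\deg p_y\le m$,

$$E\{p_y(\tilde{\boldsymbol\xi})^2\mid\tilde V=y\}=E\{p_y(\boldsymbol\xi)^2\mid V=y\}=0. \tag{8}$$

If $\mathcal I(F)=\{k\}$, the zeros of $p_y$ are the hyperplanes $u_k=c$ with $c\in U_k$ and $f_k(c)=y$. Thus $\tilde F(\tilde{\boldsymbol\xi})=f_k(\tilde\xi_k)$ almost surely, and the active sets agree.

Otherwise, Theorem 2 provides (6). By Lemma 5, $p_y$ divides $Q(\cdot,\theta(y))$. Hence (8) gives $Q\{\tilde{\boldsymbol\xi}_{\mathcal I},\theta(\tilde F(\tilde{\boldsymbol\xi}))\}=0$ almost surely. Since $\tilde{\boldsymbol\xi}$ has a density, this identity may be differentiated to give, almost surely,

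$$\partial_kQ+\partial_wQ\cdot\theta'(\tilde V)\,\tilde f_k'(\tilde\xi_k)=0,\qquad k=1,\dots,s. \tag{9}$$

The irreducible polynomial $Q$ is coprime to $\partial_wQ$, and to $\partial_kQ$ for $k\in\mathcal I(F)$. Eliminating $w$ shows that the common zeros of each such pair project into the zero set of a non-zero polynomial in $u$. So these derivatives are almost surely non-zero in (9). Also $\theta'(\tilde V)$ is almost surely finite and non-zero.

For $k\notin\mathcal I(F)$ we have $\partial_kQ\equiv0$. Thus (9) shows that $\tilde f_k'(\tilde\xi_k)$ is almost surely non-zero if $k\in\mathcal I(F)$, and almost surely zero otherwise. □

In the next two proofs write $u=(v,z)$ with $z=u_k$. Then $F=F(v)$ and $S_y=T_y\times U_k$, where $T_y$ is the level set in the $v$-coordinates. Let $\rho$ be the density of $\xi_k$, and let $\Pi$ be the law of $(\boldsymbol\xi,F(\boldsymbol\xi))$ for the reference process.

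**Proof of Theorem 1(ii).** Choose a regular value $y_0$ with $2\deg S_{y_0}>m$.

*Step 1: emptying a thin slab.* Fix a compact interval $E_0\subset U_k$, and let $E\subset U_k\setminus E_0$ be a short compact interval. Set $\rho$ to zero on $E$, and add on $E_0$ the polynomial of degree at most $m$ that restores the moments of orders $0,\dots,m$. This polynomial is uniformly $O(\int_E\rho)$. For short $E$ we obtain a density $\rho_1$ that vanishes on $E$ and is at least $\rho/2$ elsewhere.

Replacing $\rho$ by $\rho_1$ in $\Pi$ gives a law $\Pi_1$. By independence it matches $\Pi$, and we may take it within $\eta/2$ of $\Pi$ in total variation.

Let $g$ be smooth and supported in $E$, with $\|g\|_{C^2}\le\eta$ and with $m+1$ simple zeros $z_0,\dots,z_m$. Put $\tilde F(v,z)=F(v)+g(z)$ and

$$S=T_{y_0}\times(U_k\setminus E),\qquad \tilde S=\{u\in U:\tilde F(u)=y_0,\ g'(z)\ne0\}.$$

*Step 2: a spanning property.* Let $\chi(u)$ be the vector of all monomials of degree at most $m$. We claim that the vectors $\pm\chi(u)$ for $u\in S$, together with $\chi(u)$ for $u\in\tilde S$, generate the whole space as a convex cone.

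If not, separation gives a non-zero polynomial $r$ of degree at most $m$ with $r=0$ on $S$ and $r\ge0$ on $\tilde S$. Being polynomial in $z$, it vanishes on all of $S_{y_0}$.

Fix $v\in T_{y_0}$ and one of the zeros $z_i$. Near $(v,z_i)$ we can write $r=(F-y_0)q$ with $q$ analytic. Since $g'(z_i)\ne0$, the set $\tilde S$ is locally a graph over a full neighbourhood of $v$. On this graph $F-y_0$ takes both signs arbitrarily near $(v,z_i)$. Therefore $q(v,z_i)=0$, and so $\nabla r(v,z_i)=0$.

This holds at $m+1$ values of $z$, so $\nabla r$ vanishes on $S_{y_0}$. Lemma 5 gives $\deg r\ge2\deg S_{y_0}>m$, a contradiction.

*Step 3: a matching perturbation.* By Step 2, there are finitely many points $u^j\in S\cup\tilde S$ and signs $\varsigma_j$ such that the vectors $\varsigma_j\chi(u^j)$ generate the whole space as a cone. Points of $\tilde S$ have positive sign, and we include at least one of them. The matrix with these columns has full row rank, and its kernel contains a strictly positive vector.

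Near $u^j$, choose smooth coordinates whose first coordinate is $\tilde F$. For $y$ in a short compact interval $\mathcal Y$ about $y_0$, let $\pi_{j,y}$ be the law on $\{\tilde F=y\}$ that is uniform on a small cube in the remaining coordinates. The columns $\varsigma_j\int\chi\,d\pi_{j,y}$ are continuous in $y$ and as close as we wish to the original columns. Projecting the positive vector onto the new kernel gives continuous weights $w_j(y)>0$ with

$$\sum_jw_j(y)\varsigma_j\int\chi\,d\pi_{j,y}=0 .$$

For $\gamma>0$ define

$$\tilde\Pi(du,dy)=\Pi_1(du,dy)+\gamma\,1_{\mathcal Y}(y)\sum_jw_j(y)\varsigma_j\,\pi_{j,y}(du)\,dy .$$

Each added term has a bounded $u$-density with compact support in $U$. The negative terms lie outside the slab $z\in E$. There $\tilde F=F$, and the $u$-density of $\Pi_1$ is locally bounded below. For small $\gamma$, therefore, $\tilde\Pi$ is a probability law that matches $\Pi$ and is within $\eta$ of it.

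This law is concentrated on $y=\tilde F(u)$, has a $u$-density, and gives positive mass to $\{g'(z)\ne0\}$. Lemma 3 now supplies the two models. □

**Proof of Theorem 3.** We use the following fact (Barndorff-Nielsen, 1978, Chapter 9). Given a finite measure with compact support in Euclidean space, each interior point of the convex hull of its support is the mean of a unique exponential tilt. The tilt depends continuously on that point.

By the coarea formula, $V$ has a density $p_V$ that is positive almost everywhere on $F(U)$. Moreover, for almost every $y$, the conditional law of $\boldsymbol\xi_{-k}$ has a positive density with respect to surface measure on $T_y$.

Consider the moments of orders $1,\dots,m$ of this conditional law. They form an interior point of the convex hull of the corresponding monomial vectors over $\prod_{l\ne k}U_l$. Otherwise a non-zero polynomial of degree at most $m$ would be non-negative on that open box and zero on $T_y$. Its gradient would also vanish on $T_y$, contrary to Lemma 5 and the degree hypothesis. Tilting Lebesgue measure therefore gives a positive density $q_y(v)$ with the same moments, measurable in $y$.

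Let $[a-b,a+b]$ be the closure of the set of values $y-G(v)$, for $y\in F(U)$ and $v\in\prod_{l\ne k}U_l$. Put $g(z)=a+b\sin(\omega z)$. The first $m$ moments of $\rho$ are interior to the convex hull of finitely many vectors $(z,\dots,z^m)$ with $z\in U_k$, and this remains true if those points are moved slightly.

For every $x\in[a-b,a+b]$, the set $g^{-1}(x)$ meets each closed interval of length $2\pi/\omega$. For large $\omega$, tilting counting measure thus gives positive probabilities $w_x(z)$ on $g^{-1}(x)\cap U_k$ with the same first $m$ moments as $\rho$. The nodes and weights vary continuously except at finitely many $x$, so they are measurable.

Draw $\tilde V$ from $p_V$, then $\tilde v$ from $q_{\tilde V}$, and then $\tilde z$ from $w_{\tilde V-G(\tilde v)}$. We have $\tilde V=G(\tilde v)+g(\tilde z)$. Successive conditioning shows that the resulting law matches $\Pi$.

The pair $(\tilde v,\tilde V)$ has a density. Changing variables on each monotone branch of $g$ shows that $(\tilde v,\tilde z)$ has density

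$$p_V(y)\,q_y(v)\,w_{g(z)}(z)\,|g'(z)|,\qquad y=G(v)+g(z).$$

For $G=0$ this is positive almost everywhere on $U$. Lemma 3 completes the proof. □

**Proof of Theorem 4.** By Jackson's inequality in $L^2$ and the bound on the marginal densities, there is an additive polynomial $r$ of degree at most $\lfloor m/2\rfloor$ that is within $C_1m^{-2}$ of $\tilde F$ in $L^2$ under both score laws. Since $V$ and $\tilde V$ are bounded, Lemma 4 gives

$$E\{F(\boldsymbol\xi)-r(\boldsymbol\xi)\}^2=E\{\tilde F(\tilde{\boldsymbol\xi})-r(\tilde{\boldsymbol\xi})\}^2\le C_1^2m^{-4}.$$

The triangle inequality proves the upper bound.

For the lower bound, let $D_0,\dots,D_{m+1}$ be independent and uniform on $(-1/2,1/2)$, and put

$$Z=D_0+\frac{D_1+\dots+D_{m+1}}{m+1}.$$

Then $|Z|<1$ and $Z$ has density at most one. The fractional part of $(m+1)Z$ is uniform. It is independent of any subfamily of the $D_i$ that omits one of $D_1,\dots,D_{m+1}$. For $j\le m$, each monomial in the expansion of $Z^j$ omits one of these variables. Hence

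$$E[\psi(\cos\{2\pi(m+1)Z\})\,Z^j]=E[\psi(\cos\{2\pi(m+1)Z\})]\;EZ^j. \tag{10}$$

Choose $\alpha_1>\dots>\alpha_s>0$ with $[-\alpha_k,\alpha_k]\subset U_k$, and suppose that $B\ge1/\alpha_s$. Let $\xi_k=\alpha_kZ_k$ for independent copies $Z_k$ of $Z$, and set

$$F(u)=\delta\cos\{2\pi(m+1)u_1/\alpha_1\},\qquad \tilde F(u)=\delta\cos\{2\pi(m+1)u_2/\alpha_2\}.$$

With $\delta=cm^{-2}$ and $c$ small, both functions satisfy the Sobolev bound. By (10), the laws of $(\boldsymbol\xi,F(\boldsymbol\xi))$ and $(\boldsymbol\xi,\tilde F(\boldsymbol\xi))$ match. Lemma 3, with $X^\perp=0$, gives equivalent models with the same law of $X$. Finally, $E\{F(\boldsymbol\xi)-\tilde F(\boldsymbol\xi)\}^2=\delta^2$. □
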